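\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\def\1{\mathbf{1}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[L\'evy processes at sparse endogenous times]{Pointwise estimation for L\'evy processes observed at sparse endogenous times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate a L\'evy density at a point $x_0\neq0$ near which it is $\beta$-H\"older. The process is observed on $[0,T]$ at stopping times produced by an unknown rule, and the gaps need not tend to zero. We find the order of the minimax quadratic risk in three situations. For compound Poisson processes with a bounded L\'evy density, an exponential moment and bounded gaps, it is $T^{-2\beta/(2\beta+1)}$, however large the bounds on the intensity and the gaps. If the intensity is at most $\lambda$, the jumps have tails lighter than $\exp(-|x|^{1+\kappa})$, and the gaps only have a bounded empirical exponential moment of order $\mu>\lambda$, it is $T^{-2\beta/(p+\beta\max(2,p))}$ with $p=\mu/(\mu-\lambda)$. If infinite activity is allowed, the gaps are bounded and the tails are controlled by a concave weight $V$, it is $(1+\int_1^\infty\min(V(x),\log T)x^{-2}dx)^{-2\beta}$. For exponential tails this is $(\log\log T)^{-2\beta}$, even over a class of Gamma-type processes.
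\end{abstract}

\maketitle

\section{Introduction}

Let $(L_t,t\geq0)$ be a real L\'evy process with finite variance and L\'evy density $N$, so that $\E e^{iuL_t}=e^{t\Psi(u)}$ with
\begin{equation}\label{LK}
\Psi(u)=ibu-\frac{\sigma^2u^2}2+\int(e^{iux}-1-iux)N(x)dx.
\end{equation}
We observe times $0=\tau_0<\dots<\tau_n=T$ and the values of $L$ at these times, and we want to estimate $N(x_0)$ for some $x_0\neq0$. Write $\Delta_k=\tau_k-\tau_{k-1}$ and $Z_k=L_{\tau_k}-L_{\tau_{k-1}}$.

For deterministic times the problem is well studied. Bec and Lacour \cite{BL} treat pure jump processes of bounded variation. They obtain the optimal rate $T^{-2\beta/(2\beta+1)}$, and a local bandwidth selection which costs a logarithm. Their times may be irregular, provided that the empirical second moment of the gaps tends to zero fast enough. For a fixed regular step we refer to van Es, Gugushvili and Spreij \cite{vEGS}, Neumann and Rei\ss{} \cite{NR} and Kappus \cite{K14}. Kappus \cite{K15} allows irregular bounded gaps, and finds polynomial rates for both compound Poisson and Gamma-type processes. She notes that her upper bounds extend to random times independent of $L$.

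Irregular times are often triggered by the process itself, as when a price is recorded because it has moved. The effect of such endogenous times on high frequency volatility estimation is studied by Li et al.\ \cite{LMRZZ}. Closest to our subject, Rosenbaum and Tankov \cite{RT} estimate the time change and the activity index of a L\'evy model from exit times of a shrinking interval. There the rule is known and the gaps vanish. Vidmar \cite{Vid} studies what is determined by the whole path before a stopping time. These papers do not cover the estimation of $N$ when the rule is unknown and the gaps stay large.

In this paper the $\tau_k$ are arbitrary stopping times, and we constrain only the observed gaps. Our starting point is Wald's identity \cite{Wald}. It suggests that $\Psi(u)$ is close to a root in $z$ of
\begin{equation}\label{F}
F(u,z)=\frac1T\sum_{k=1}^n\big(e^{iuZ_k-z\Delta_k}-1\big).
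\end{equation}
For a regular grid, solving this equation amounts to taking the logarithm of the empirical characteristic function. In general the slope
$$D(u,z)=-\partial_zF(u,z)=\frac1T\sum_{k=1}^n\Delta_ke^{iuZ_k-z\Delta_k}$$
depends on the rule and can vanish, so that a rule can hide frequencies. The minimax rate depends on how many it can hide.

For a compound Poisson process with bounded L\'evy density, we show by a large sieve inequality that our conditions on the gaps confine the hidden frequencies to a set of bounded measure. If the jumps have light tails, $\Psi$ can be continued analytically across this set at negligible cost. With bounded gaps and one exponential moment, this gives the rate of continuous observation, with no smallness condition on the intensity or the gaps.

Unbounded gaps lead to a new family of rates. Suppose that the intensity is at most $\lambda$, the tails are lighter than $\exp(-|x|^{1+\kappa})$, and the gaps have a bounded empirical exponential moment of order $\mu$. With $p=\mu/(\mu-\lambda)$, and for a class of large enough radius, the minimax quadratic risk has order
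$$T^{-\frac{2\beta}{2\beta+p}}\quad\text{if }\mu\geq2\lambda,\qquad T^{-\frac{2\beta}{p(\beta+1)}}\quad\text{if }\lambda<\mu\leq2\lambda.$$
No polynomial rate is possible if $\mu\leq\lambda$.

Under infinite activity, a rule can hide bands whose width is proportional to their frequency, simply by skipping points of a regular grid. For bounded gaps and a concave tail weight, the minimax risk is then given by a truncated logarithmic integral of the weight. For Gamma-type processes with exponential tails, the polynomial rates of deterministic sampling become $(\log\log T)^{-2\beta}$.

Section~\ref{Not} sets out the model. Section~\ref{Risk} deals with compound Poisson processes, including bandwidth selection, and Section~\ref{Inf} with infinite activity. Section~\ref{Ex} contains examples and Section~\ref{Proofs} the proofs.

\section{Notations and assumptions}\label{Not}

We write $f^*(u)=\int e^{iux}f(x)dx$, and $\star$ for convolution. The norm of $\mathbb L^m(\pr)$ is denoted by $\|\cdot\|_{m,\pr}$. By symmetry we take $x_0>0$, and we set $I=[x_0/2,3x_0/2]$. For $\beta>0$, let $l$ be the largest integer below $\beta$ ($l<\beta$) and let
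$$\|f\|_{\beta,I}=\sum_{j\leq l}\sup_I|f^{(j)}|+\sup_{x\neq y\in I}\frac{|f^{(l)}(x)-f^{(l)}(y)|}{|x-y|^{\beta-l}}.$$
Fix $A>0$ and a nondecreasing weight $V\geq0$ on $[0,\infty)$. The conditions on the process are the following.
\begin{description}
\item[N1($\beta$)] $\|N\|_{\beta,I}\leq A$.
\item[N2($V$)] $|b|+\sigma^2+\int x^2e^{V(|x|)}N(x)dx\leq A$.
\item[N3($\lambda$)] $L$ is compound Poisson without drift, $\int N\leq\lambda$ and $N\leq A$.
\end{description}
The class $\cL(\beta,V)$ is defined by N1 and N2, and the class $\cC(\beta,V,\lambda)$ by all three conditions. No smoothness is required outside $I$.

A \emph{sampling rule} consists of a filtration $(\mathcal F_t)$ for which $L$ is a L\'evy process, together with stopping times $\tau_k$ which increase strictly until they reach $T$, after an almost surely finite number $n$ of steps. The filtration may carry extra randomness, and the rule may depend on the law of $L$. For $\Delta,\mu>0$ and $M>1$ we use two sets of rules.
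\begin{description}
\item[$\cS(\Delta)$] $\max_k\Delta_k\leq\Delta$ almost surely.
\item[$\cS(\mu,M)$] $\sum_k(e^{\mu\Delta_k}-1)\leq\mu MT$ almost surely.
\end{description}
Both inequalities can be checked on the data. For a class $\mathcal P$ of processes and a set $\cS$ of rules, the minimax risk is
$$R_T(\mathcal P,\cS)=\inf_{\hat N}\ \sup_{\mathcal P,\ \cS}\ \E\big[(\hat N-N(x_0))^2\big],$$
where $\hat N$ is a function of $(\Delta_k,Z_k)_{k\leq n}$.

We fix a kernel $K$ such that $K^*$ is even, nonnegative, $C^\infty$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Put $K_h=h^{-1}K(\cdot/h)$ and
$$\mathcal K_h[\Phi]=\frac1{2\pi}\Re\int e^{-iux_0}K^*(hu)\Phi(u)du.$$
Throughout, $T$ is large enough. The constants $c,C>0$ and the threshold for $T$ depend only on $x_0$, $K$, the tuning constants and the parameters of the classes. The symbol $\asymp$ means equality up to such constants.

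\section{Risk bound}\label{Risk}

This section concerns $\cC=\cC(\beta,V,\lambda)$ in two cases, where $\kappa>0$ is arbitrary.
\begin{description}
\item[Case A] $V(x)=\kappa x$ and $\cS=\cS(\Delta)$. We set $p=1$.
\item[Case B] $V(x)=x^{1+\kappa}$ and $\cS=\cS(\mu,M)$ with $\mu>\lambda$. We set $p=\mu/(\mu-\lambda)$.
\end{description}
In both cases, let
$$q=\max(2,p),\qquad r_T=T^{-1/q},\qquad v_h=(Th^p)^{-1/q}.$$

\subsection{Risk bound for a fixed bandwidth}

Fix $0<\gamma<1/(16p)$ and let $U=2T^{1/p-8\gamma}$. We consider bandwidths
\begin{equation}\label{range}
2/U\leq h\leq T^{-8\gamma}.
\end{equation}
In Case A put $s=\max(1,\Delta,2/\lambda)$ and $\delta_1=2\lambda$. In Case B put $s=\mu^{-1}\log(1+\mu MT)$ and $\delta_1=\gamma\mu/2$. All gaps are at most $s$.

We first build a pilot estimator. Fix a sequence which is $\mathbb L^1$-dense in the set of L\'evy densities satisfying N2 and N3. Let $\tilde N$ be its first term whose exponent $\tilde\Psi=\tilde N^*-\int\tilde N$ satisfies
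\begin{equation}\label{pilot}
|F(u,\tilde\Psi(u))|\leq r_TT^\gamma\quad\text{whenever }|u|\leq U\text{ and }|\tilde N^*(u)|\leq\delta_1/2.
\end{equation}
If there is none, take $\tilde N=0$. We then make one Newton step at the frequencies where it is stable. With the constant $c_*$ of Lemma~\ref{good} below, let
$$\hat D(u)=D(u,\tilde\Psi(u)),\qquad\cG=\{|u|\leq U/2:\ s|\tilde N^*(u)|\leq1,\ |\hat D(u)|\geq c_*\},$$
$$\hat\Psi(u)=\tilde\Psi(u)+\1_\cG(u)\frac{F(u,\tilde\Psi(u))}{\hat D(u)},\qquad\hat N_h=\mathcal K_h[\hat\Psi].$$
The estimator $\hat\Psi$ uses the constants of the classes, but neither $\beta$ nor the rule. We do not address the cost of computing the pilot.

\begin{prop}\label{fixed}
In Cases A and B, for each $h$ satisfying \eqref{range} there is a random variable $W_h\geq0$ such that
$$\pr\big(|\hat N_h-N(x_0)|>Ch^\beta+W_h\big)\leq CT^{-2}$$
and, for all $m\geq2$,
$$\|W_h\|_{m,\pr}\leq C\big(\sqrt m\,v_h+m(Th^p)^{-1/p}\big).$$
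\end{prop}

Balancing $h^\beta$ and $v_h$ gives the optimal rate.

\begin{thm}\label{main1}
In Cases A and B, take $h=T^{-1/(p+q\beta)}$ and $\gamma$ small enough for \eqref{range} to hold. The projection of $\hat N_h$ on $[0,A]$ has quadratic risk at most $CT^{-2\beta/(p+q\beta)}$, uniformly over $\cC$ and $\cS$. If $A\geq A_0(\beta,V,\lambda,x_0)$, then
$$R_T(\cC,\cS)\asymp T^{-\frac{2\beta}{p+q\beta}}.$$
\end{thm}

There is no logarithmic factor, even at the elbow $\mu=2\lambda$. The set $\cS(\mu,M)$ grows as $\mu$ decreases, and $p\to\infty$ as $\mu\downarrow\lambda$. This gives the following consequence.

\begin{cor}
Let $V(x)=x^{1+\kappa}$, $A\geq A_0$ and $\mu\leq\lambda$. Then $T^\epsilon R_T(\cC,\cS(\mu,M))\to\infty$ for every $\epsilon>0$.
\end{cor}

\subsection{Bandwidth selection}

We use Lepski's method \cite{Lep}. Let $H$ be the set of powers of $2$ satisfying \eqref{range}. Put $\ell_T=\sqrt{\log T}$ if $p<2$ and $\ell_T=\log T$ otherwise, and let
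$$\hat h=\max\big\{h\in H:\ |\hat N_h-\hat N_{h'}|\leq C_0\ell_Tv_{h'}\text{ for all }h'\in H,\ h'\leq h\big\}.$$

\begin{thm}\label{adapt}
Let $0<\beta_1<\beta_2$, with $\gamma$ small enough and $C_0$ large enough. In Cases A and B, for every $\beta\in[\beta_1,\beta_2]$, the projection of $\hat N_{\hat h}$ on $[0,A]$ has quadratic risk at most $C(\ell_T^q/T)^{2\beta/(p+q\beta)}$, uniformly over $\cC(\beta,V,\lambda)$ and $\cS$.
\end{thm}

In Case A this is $(\log T/T)^{2\beta/(2\beta+1)}$, the adaptive rate that \cite{BL} obtain for deterministic high frequency sampling. We do not claim that the power of the logarithm is optimal in Case B.

\section{Infinite activity}\label{Inf}

Let $V$ be concave and nondecreasing, with $0\leq V(x)\leq\kappa x$ for some $\kappa>0$. Define
$$J_T=1+\int_1^\infty\frac{\min(V(x),\log T)}{x^2}dx.$$
Let $\cL_0(\beta,V)$ consist of the processes in $\cL(\beta,V)$ which are pure jump, of finite variation and without drift, and which satisfy $|x|N(x)\leq A$. Their small jumps are no more active than those of a bilateral Gamma process.

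\begin{thm}\label{main2}
For every such $V$ and all $A,\beta,\Delta>0$,
$$R_T(\cL(\beta,V),\cS(\Delta))\asymp R_T(\cL_0(\beta,V),\cS(\Delta))\asymp J_T^{-2\beta}.$$
The rate is attained by an estimator which does not depend on $\beta$. In particular, uniformly consistent estimation is possible if and only if $\int_1^\infty V(x)x^{-2}dx=\infty$.

If this integral converges, there are two processes in $\cL_0(\beta,V)$ with different values of $N(x_0)$, and two infinite sequences of stopping times with gaps in $\{\Delta/2,\Delta\}$, for which $(\Delta_k,Z_k)_{k\geq1}$ has the same law.
\end{thm}

Under an unknown rule, therefore, a Brownian part or jumps of infinite variation cost no more than Gamma-type jumps, as far as the rate is concerned.

\section{Examples}\label{Ex}

\textbf{Example 1.} Let $L$ be compound Poisson with Gaussian or Laplace jumps. Suppose that it is recorded when it leaves an unknown and possibly moving band, and at the latest $\Delta$ after the previous record. This is Case A, for any intensity and any $\Delta$.

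\textbf{Example 2.} Case B also gives a bound for rules which satisfy its constraint only with some probability. Let $\alpha_t$ be the time elapsed since the last observation before $t$. The constraint defines the event $\Omega=\{\int_0^Te^{\mu\alpha_t}dt\leq MT\}$. Any rule can be switched to a fine grid when the running integral reaches $MT$. The new rule lies in $\cS(\mu,M+2)$ and agrees with the old one on $\Omega$. So the estimator tuned for $M+2$ satisfies our upper bounds for $\E[(\hat N-N(x_0))^2\1_\Omega]$ under every rule.

For instance, let observations arrive with a path-dependent intensity which is always at least $\mu'>\mu$. Then $\pr(\alpha_t>v)\leq e^{-\mu'v}$, so $\pr(\Omega^c)\leq\mu'/((\mu'-\mu)M)$.

\textbf{Example 3.} The Gamma and Variance Gamma processes used in \cite{BL} belong to $\cL_0(\beta,V)$ with $V(x)=\kappa x$, for small $\kappa$ and large $A$. The minimax risk over this class has order $(\log\log T)^{-2\beta}$, however small the fixed bound $\Delta$. For the same weight and the same rules, condition N3 brings it down to $T^{-2\beta/(2\beta+1)}$.

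\textbf{Example 4.} For $V(x)=x/\log(e+x)$, the risk in Theorem~\ref{main2} has order $(\log\log\log T)^{-2\beta}$. For $V(x)=\min(x,x^a)$ with $0<a<1$, the value $N(x_0)$ is not identifiable, although all moments are finite.

\section{Proofs}\label{Proofs}

We use Bernstein's inequality for martingales \cite[Lemma 2.1]{vdG}. If a real locally square integrable martingale $S$ starts at $0$ and has jumps bounded by $j$, then
$$\pr(|S_t|\geq x,\ \langle S\rangle_t\leq w^2)\leq2\exp\Big(-\frac{x^2}{2(w^2+jx)}\Big).$$
By integration,
\begin{equation}\label{bern}
\|S_t\1_{\{\langle S\rangle_t\leq w^2\}}\|_{m,\pr}\leq C(\sqrt m\,w+mj),\qquad m\geq2.
\end{equation}
If $S$ is an adapted sum of jumps in $[0,j]$ with compensator $\bar S$, then $\langle S-\bar S\rangle\leq j\bar S$, and therefore
\begin{equation}\label{chern}
\pr(S_t>2y+Cj\log T,\ \bar S_t\leq y)\leq T^{-3}.
\end{equation}
Lower bounds rely on the two-point method \cite[Theorem 2.2]{Tsy}: if two laws of the data are at total variation distance at most $1/2$, the minimax risk is at least a constant times the squared difference of the two values of $N(x_0)$.

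Finally, under N1 and N2,
\begin{equation}\label{bias}
|\mathcal K_h[\Psi]-N(x_0)|\leq Ch^\beta,\qquad0<h\leq1.
\end{equation}
Indeed, by \eqref{LK},
$$\mathcal K_h[\Psi]=-bK_h'(x_0)+\frac{\sigma^2}2K_h''(x_0)+\int\big(K_h(x_0-x)-K_h(x_0)+xK_h'(x_0)\big)N(x)dx.$$
As $K$ is a Schwartz function, this equals $\int_IK_h(x_0-x)N(x)dx$ up to any power of $h$ (use Taylor's formula for $|x|<x_0/2$). The moments of $K$ of positive order vanish, so expanding $N$ at $x_0$ gives \eqref{bias}.

\subsection{Preliminary results for compound Poisson processes}

Let $\lambda_0=\int N$, so that $\Psi=N^*-\lambda_0$. Denote the jump times and sizes by $t_i$ and $Y_i$, and the compensated jump measure by $\tilde\Pi$. Almost surely, no sum of consecutive jumps is zero. For $t\in(\tau_{k-1},\tau_k]$ put
$$\alpha_t=t-\tau_{k-1},\qquad X_t=L_{t-}-L_{\tau_{k-1}}.$$
These processes are predictable. In Case A we set $\mu=3\lambda$ and $M=e^{\mu\Delta}$, keeping $p=1$. In both cases we then have
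\begin{equation}\label{budget}
\int_0^Te^{\mu\alpha_t}dt\leq MT,\qquad\frac{e^{\lambda s}}T\leq CT^{-1/p}\leq Cr_T,\qquad\frac1{T^2}\int_0^Te^{2\lambda\alpha_t}dt\leq Cr_T^2.
\end{equation}
For the last bound when $\mu<2\lambda$, use $e^{2\lambda\alpha_t}\leq e^{(2\lambda-\mu)s}e^{\mu\alpha_t}$.

Let $\delta_0=(\mu-\lambda)/2$, and note that $s\geq2/\delta_0$. Since $(x+x^2)e^{(\lambda+\delta_0)x}\leq C(e^{\mu x}-1)$,
\begin{equation}\label{lip}
|D(u,z)|+|\partial_zD(u,z)|\leq C\qquad(u\in\R,\ \Re z\geq-\lambda-\delta_0).
\end{equation}
In the same way, uniformly over the rules and the paths,
\begin{equation}\label{tail}
\frac1T\sum_k\Delta_ke^{\lambda\Delta_k}\1_{\{\Delta_k>t\}}\leq Ce^{-\delta_0t}.
\end{equation}
By Plancherel's formula, every density satisfying N3 obeys
\begin{equation}\label{planch}
\|N^*\|_2\leq C,\qquad\big|\{u:|N^*(u)|>\delta\}\big|\leq C\delta^{-2}.
\end{equation}

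Let $\xi(u)=F(u,\Psi(u))$. It\^o's formula on each sampling interval gives
\begin{equation}\label{wald}
\xi(u)=\frac1T\int_0^T\!\!\int e^{iuX_t+\lambda_0\alpha_t}e^{-\alpha_tN^*(u)}(e^{iuy}-1)\,\tilde\Pi(dt,dy).
\end{equation}
For $l\geq0$ we also set $a(l)=T^{-1}\sum_k\Delta_ke^{l\Delta_k}\1_{\{Z_k=0\}}$, which increases with $l$.

\begin{lem}\label{good}
There is $c_*=c_*(\lambda,\mu,M)>0$ such that, for any constant $s_0\geq1$, the following hold with probability at least $1-CT^{-2}$.
\begin{enumerate}
\item[(i)] $|\xi(u)|\leq r_TT^\gamma/2$ whenever $|u|\leq U$ and $|N^*(u)|\leq\delta_1$.
\item[(ii)] For $t\in\{s_0,s\}$ and all complex numbers $c_k$,
$$\int_{-U}^U\Big|\frac1T\sum_{k:\,Z_k\neq0,\,\Delta_k\leq t}c_ke^{iuZ_k}\Big|^2du\leq\frac{Ct}T\sum_k|c_k|^2.$$
\item[(iii)] $a(0)\geq4c_*$.
\item[(iv)] In Case A, $T^{-1}\sum_k\Delta_ke^{\kappa|Z_k|/4}\leq C$.
\end{enumerate}
\end{lem}

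\begin{proof}
By Markov's inequality we may assume that $\sum_{t_i\leq T}|Y_i|\leq T^3$.

(i) For each such $u$, Bernstein's inequality with \eqref{budget} and \eqref{wald} gives $|\xi(u)|\leq Ce^{\delta_1s}r_T\log T$ outside an event of probability $T^{-10}$. Moreover $e^{\delta_1s}\leq CT^{\gamma/2}$. By \eqref{F},
$$|\xi'|\leq T^{-1}e^{2\lambda s}\sum_k(|Z_k|+C\Delta_k)\leq CT^4.$$
A union bound over a $T^{-6}$-net of the set of frequencies proves (i).

(ii) Each $Z_k\neq0$ with $\Delta_k\leq t$ equals $Y_i+\dots+Y_j$ for a pair $i\leq j$ with $t_i\leq T$ and $t_j-t_i\leq t$. Different $k$ give different pairs, and the set of all such pairs does not depend on the rule. Its expected size is at most $\lambda_0T(1+\lambda t)$. Given the jump times, each sum has a density bounded by $A/\lambda_0$. So the expected number of sums in a given interval of length $1/U$ is at most $CtT/U$.

Cut time into blocks of length $t$, and group the pairs according to the block containing $t_i$. The counts are independent along even blocks, and along odd blocks. With probability $1-T^{-2}$, no two adjacent blocks contain more than $\log^2T$ jumps, and then all counts are at most $\log^4T$. Truncate the counts at this level, apply \eqref{chern} with $T^3$ in place of $T$, and take a union bound over the $O(T^4)$ intervals of a partition of $[-T^3,T^3]$. Every interval of length $2/U$ then contains at most $C(tT/U+\log^5T)\leq CtT/U$ of the $Z_k$ under consideration.

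We finish by the usual large sieve argument (see \cite{Mon}). Bound $\1_{[-U,U]}(u)$ by $2(\sin(u/2U)/(u/2U))^2$, whose Fourier transform is at most $CU$ and vanishes outside $[-1/U,1/U]$. The integral in (ii) is at most $CUT^{-2}\sum_{|Z_k-Z_{k'}|\leq1/U}|c_kc_{k'}|$, and we use $2|c_kc_{k'}|\leq|c_k|^2+|c_{k'}|^2$.

(iii) Apply It\^o's formula to $\alpha_te^{\lambda_0\alpha_t}$, killed at the first jump of each sampling interval:
$$a(\lambda_0)=\frac1T\int_0^Te^{\lambda_0\alpha_t}\1_{\{X_t=0\}}dt-\frac1T\int_0^T\!\!\int\alpha_te^{\lambda_0\alpha_t}\1_{\{X_t=0\}}\tilde\Pi(dt,dy).$$
The last term is $O(sr_T\log T)=o(1)$ with probability $1-T^{-2}$. Since $\mu>\lambda$, we can fix $s_1$ with $Me^{-\mu s_1}\leq e^{-\lambda s_1}/4$. By Hoeffding's inequality on even and odd blocks, the times $t$ with no jump in $(t-s_1,t)$ have measure at least $Te^{-\lambda s_1}/2$, with probability $1-Ce^{-cT}$. By \eqref{budget}, the times with $\alpha_t>s_1$ have measure at most $Te^{-\lambda s_1}/4$. Hence $a(\lambda_0)\geq e^{-\lambda s_1}/5$. By \eqref{tail}, gaps shorter than some constant $s_2$ contribute at least $e^{-\lambda s_1}/6$ to $a(\lambda_0)$. So $a(0)\geq e^{-\lambda(s_1+s_2)}/6=:4c_*$.

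(iv) The sum is at most $T^{-1}\int_0^T\exp(\frac\kappa4\sum_{|t_i-t|\leq\Delta}|Y_i|)dt$. The integrand has a bounded fourth moment and dependence range $2\Delta$. So this average has a bounded mean and a fourth central moment $O(T^{-2})$.
\end{proof}

From now on we work on the event of Lemma~\ref{good}, with $s_0$ chosen so that the bound in \eqref{tail} at $t=s_0$ is at most $c_*/2$. The next lemma says that few frequencies can be hidden.

\begin{lem}\label{slope}
There are a constant $\delta_2>0$ and a random set $B$ of Lebesgue measure at most $C$ such that
$$\Re D(u,-l+w)\geq2c_*\qquad\text{for }u\in[-U,U]\setminus B,\ l\in[0,\lambda],\ |w|\leq\delta_2.$$
\end{lem}

\begin{proof}
For fixed $l$ we have $D(u,-l)-a(l)=T^{-1}\sum_{Z_k\neq0}\Delta_ke^{l\Delta_k}e^{iuZ_k}$. The gaps longer than $s_0$ contribute at most $c_*/2$. By (ii), the rest has bounded norm in $\mathbb L^2[-U,U]$, so it exceeds $c_*/2$ only on a set of bounded measure. Outside this set, $\Re D(u,-l)\geq3c_*$ by (iii). Let $B$ be the union of these sets over a finite net of values of $l$. By \eqref{lip}, the claim holds if the mesh of the net and $\delta_2$ are small enough constants.
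\end{proof}

\begin{lem}\label{pil}
We have $|\tilde\Psi(u)-\Psi(u)|\leq e_T:=r_TT^{2\gamma}$ for all $|u|\leq U/2$.
\end{lem}

\begin{proof}
By (i), every density close enough to $N$ in $\mathbb L^1$ satisfies \eqref{pilot}. So $\tilde N$ satisfies it. With $f=\tilde\Psi-\Psi$,
\begin{equation}\label{secant}
f(u)\tilde D(u)=\xi(u)-F(u,\tilde\Psi(u)),\qquad\tilde D(u)=\int_0^1D(u,\Psi(u)+tf(u))dt.
\end{equation}
Let $B'$ be the union of $B$ and the set where $\max(|N^*|,|\tilde N^*|)>\min(\delta_2,\delta_1/2)$. By \eqref{planch}, $|B'|\leq\Lambda$ for a constant $\Lambda$. On $[-U,U]\setminus B'$, Lemma~\ref{slope} gives $|\tilde D|\geq2c_*$, and hence $|f|\leq Cr_TT^\gamma$. Fix $|u|\leq U/2$. These two bounds hold on at least half of $Q=[u-\Lambda,u+\Lambda]$.

\emph{Case B.} Here $f$ is entire, and bounded by a constant $C_R$ on each strip $|\Im z|\leq R$. Let $P$ be its Taylor polynomial at $u$ of degree $d=\lfloor\gamma\log T/(2\log8)\rfloor$. For a large enough constant $R$, Cauchy's estimates give $|f-P|\leq C_R(\Lambda/R)^d\leq C/T$ on $Q$. The Remez inequality \cite[Section 5.1]{BE} states that $\sup_Q|P|\leq(4|Q|/|E|)^d\sup_E|P|$ for measurable $E\subset Q$. With $E=Q\setminus B'$ we get
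$$|f(u)|=|P(u)|\leq8^d\,Cr_TT^\gamma\leq Cr_TT^{3\gamma/2}.$$

\emph{Case A.} By N2 and (iv), both $f$ and $\tilde D$ are holomorphic and bounded by $C$ on the strip $|\Im z|<\kappa/4$. Since $\delta_1=2\lambda$, (i) and \eqref{pilot} apply to all of $[-U,U]$, so $|f\tilde D|\leq2r_TT^\gamma$ there. Apply the two-constants theorem in the two half-discs with centre $u$ and radius $\min(1,\kappa/8)$. For a small constant $\rho$, the diameter has harmonic measure at least $1-\gamma$ at all points with $|z-u|\leq\rho$. At these points
$$|f\tilde D|\leq C(r_TT^\gamma)^{1-\gamma}\leq Cr_TT^{3\gamma/2}.$$

Now consider all holomorphic functions on the strip which are bounded by $C$ and reach modulus $2c_*$ on $[-\Lambda,\Lambda]$. There is $c>0$ such that each of them has modulus at least $c$ on some circle $|z|=\rho'$ with $0<\rho'\leq\rho$. Otherwise Montel's theorem would give a nonzero limit with a zero on each such circle, which is impossible. The function $\tilde D(u+\cdot)$ belongs to this family. The maximum principle for $f$ on the corresponding disc gives $|f(u)|\leq Cr_TT^{3\gamma/2}$.
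\end{proof}

Let $\xi_0(u)$ be defined by \eqref{wald} without the factor $e^{-\alpha_tN^*(u)}$. The main stochastic term is
$$\eta_h=\mathcal K_h[\xi_0]=\frac1T\int_0^T\!\!\int e^{\lambda_0\alpha_t}\big(K_h(x_0-X_t-y)-K_h(x_0-X_t)\big)\tilde\Pi(dt,dy).$$

\begin{lem}\label{var}
For $h$ in \eqref{range}, this martingale has jumps at most $C(Th^p)^{-1/p}$. Its bracket is at most $Cv_h^2$ with probability at least $1-CT^{-3}$.
\end{lem}

\begin{proof}
The bound on the jumps follows from \eqref{budget}. Let $\phi(x)=K^2((x_0-x)/h)\1_{\{x\neq0\}}$. Since $N\leq A$ and $K^2(x_0/h)\leq Ch$, the bracket is at most
$$\frac{Cr_T^2}h+\frac{C\,\mathcal O}{T^2h^2},\qquad\mathcal O=\int_0^Te^{2\lambda_0\alpha_t}\phi(X_t)dt.$$
The first term is at most $Cv_h^2$ because $p/q\geq1/2$. If $p\geq2$, the bound $\mathcal O\leq CT^2r_T^2$ from \eqref{budget} suffices.

Let $p<2$. We must show that $\mathcal O\leq CTh^{2-p}$. Put $t_*=\Delta$ in Case A, and define $t_*$ by $e^{(\mu-\lambda)t_*}=1/h$ in Case B. In both cases $e^{\lambda t_*}\leq Ch^{1-p}$. Times with $\alpha_t>t_*$ occur only in Case B. There $\mu>2\lambda$, and they contribute at most $CTe^{(2\lambda-\mu)t_*}=CTh^{2-p}$.

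Split the other times according to the last jump before them. They contribute at most $\sum_{t_i\leq T}o_i$, where
$$o_i=\phi(X_{t_i}+Y_i)\int_0^{t_{i+1}-t_i}e^{2\lambda_0(\alpha_{t_i}+v)}\1_{\{\alpha_{t_i}+v\leq t_*\}}dv.$$
Given $\mathcal F_{t_i}$, the time $t_{i+1}-t_i$ is exponential with parameter $\lambda_0$. Hence
$$\E[o_i\mid\mathcal F_{t_i}]\leq o_i':=\lambda^{-1}e^{\lambda t_*}e^{\lambda\alpha_{t_i}}\1_{\{\alpha_{t_i}\leq t_*\}}\phi(X_{t_i}+Y_i).$$
Both $o_i$ and $o_i'$ are at most $Ch^{2-2p}$. Since $\int\phi(x+y)N(y)dy\leq Ch$ for every $x$, the compensator of $\sum_{t_i\leq t}o_i'$ is at most
$$Che^{\lambda t_*}\int_0^Te^{\lambda\alpha_t}dt\leq CTh^{2-p}.$$
Apply \eqref{chern} first to $\sum o_i'$, then to $\sum o_i$ in the filtration $(\mathcal F_{t_i})_i$. With probability $1-2T^{-3}$ we get $\sum o_i\leq C(Th^{2-p}+h^{2-2p}\log T)$. The first term dominates, because $Th^p\geq T^{8\gamma}$.
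\end{proof}

\subsection{Proof of Proposition \ref{fixed}}

Integrate the square of $\tilde\Psi-\Psi=(\tilde N-N)^*-\int(\tilde N-N)$ over $[-U/2,U/2]$. By Lemma~\ref{pil} and \eqref{planch}, $|\int(\tilde N-N)|\leq e_T+CU^{-1/2}$. So $s|\tilde N^*-N^*|\leq1$ on this interval, and $\cG$ is contained in the deterministic set $\cG_0=\{s|N^*|\leq2\}$. By Lemma~\ref{slope} and \eqref{planch}, the complement $\cG^c$ of $\cG$ in $[-U/2,U/2]$ has measure at most $Cs^2$.

On $\cG$, Taylor's formula and \eqref{lip} give $\hat\Psi-\Psi=\xi/\hat D+O(e_T^2)$. Put $a=a(\lambda_0)\geq4c_*$ and $\Theta(u)=D(u,-\lambda_0)-a$. Then $|\hat D-a|\leq C(e_T+|N^*|)+|\Theta|$ on $\cG$. Therefore, on $[-U/2,U/2]$,
\begin{equation}\label{rem}
\Big|\hat\Psi-\Psi-\frac{\xi_0}a\Big|\leq C\1_{\cG_0}\big\{|\xi|(e_T+|N^*|+|\Theta|)+|\xi-\xi_0|\big\}+Ce_T^2+C\1_{\cG^c}(e_T+|\xi_0|).
\end{equation}

Below, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms on $[-1/h,1/h]$. Split the sum defining $\Theta$ at the gap length $\mu^{-1}\log(1/h)$, and use $\sum_k(e^{\mu\Delta_k}-1)\leq CT$. The longer gaps contribute at most $Csh^{1-\lambda/\mu}$ at every frequency. For the shorter gaps,
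$$T^{-1}\sum\Delta_k^2e^{2\lambda\Delta_k}\leq Cs^2(1+h^{1-2\lambda/\mu}),$$
and we apply Lemma~\ref{good}(ii) with $t=s$. Altogether
$$\|\Theta\|_2\leq CQ_h,\qquad Q_h=s^2(1+h^{1/2-\lambda/\mu}).$$

By \eqref{range}, $T^{4\gamma}r_T\leq v_h\leq T^{-4\gamma}$. Hence $e_T^2/h\leq T^{4\gamma}v_h^2\leq v_h\leq1$ and $s^2e_T\leq v_h$. By the Cauchy--Schwarz inequality, the integral of \eqref{rem} over $[-1/h,1/h]$ is at most $CW_h'$, where
$$W_h'=Q_h\big(\|\xi\1_{\cG_0}\|_2+\|\xi_0\|_2\big)+\|(\xi-\xi_0)\1_{\cG_0}\|_1+v_h.$$

Let $\epsilon_m=\sqrt m\,r_T+mT^{-1/p}$. By \eqref{bern} and \eqref{budget}, $\|\xi_0(u)\|_{m,\pr}\leq C\epsilon_m$ for all $u$. For $u\in\cG_0$ we also have
$$\|\xi(u)\|_{m,\pr}\leq C\epsilon_m,\qquad\|\xi(u)-\xi_0(u)\|_{m,\pr}\leq Cs|N^*(u)|\epsilon_m.$$
Minkowski's inequality and \eqref{planch} give $\|W_h'\|_{m,\pr}\leq CQ_hh^{-1/2}\epsilon_m+v_h$.

Next, $Q_hh^{-1/2}\leq Ch^{-p/q}$. In Case A this holds because $Q_h$ is bounded. In Case B we have $\max(1/2,\lambda/\mu)<p/q$, and the logarithmic factor $s^2$ is absorbed since $h\leq T^{-8\gamma}$. As $p/q\leq1$, it follows that $W_h'$ satisfies the moment bound of the proposition.

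Finally, \eqref{bias} gives $|\hat N_h-N(x_0)|\leq C(h^\beta+W_h'+|\eta_h|)$. Take $W_h=C(W_h'+|\eta_h|\1_{\{\langle\eta_h\rangle\leq Cv_h^2\}})$ and apply Lemma~\ref{var} and \eqref{bern}. \hfill$\Box$

\subsection{Proof of Theorem \ref{main1}}

The upper bound follows from Proposition~\ref{fixed} with $m=2$, since $(Th^p)^{-1/p}\leq v_h=h^\beta$.

For the lower bound, keep $h=T^{-1/(p+q\beta)}$. Fix a nonnegative $N_0\in C_c^\infty$ of mass $\lambda$ which is positive on $I$. Choose $A_0$ so that $N_0$ satisfies N1--N3 with radius $A_0/2$. Fix an integer $R$ with $Th^{R/2}\to0$. Take $\zeta\in C_c^\infty(-1,1)$ with $|\zeta|\leq1/2$, $\zeta(0)\neq0$, and vanishing moments of orders $0,\dots,R-1$. For a small constant $c_1$,
$$N_1(x)=N_0(x)+c_1h^\beta\zeta((x-x_0)/h)$$
defines a process in $\cC$. It remains to find rules under which the two laws of the data are within $1/2$ in total variation.

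In Case A, a regular grid will do. Even for continuous observation, the Kullback divergence is at most $T\int(N_1-N_0)^2/N_0\leq Cc_1^2$.

In Case B, the rule withholds informative jumps until another jump has blurred them. Put
$$(\varepsilon,\theta)=(c_1h,h^\beta)\ \text{ if }p\leq2,\qquad(\varepsilon,\theta)=(c_1h^{\beta+1},1)\ \text{ if }p>2.$$
Then $\varepsilon\theta=c_1h^{\beta+1}$ and $T\varepsilon^p\theta^2=c_1^p$. Let $f_0$ be the uniform density on $[x_0-h,x_0+h]$, and let $f_1=f_0+\theta h^{-1}\zeta((\cdot-x_0)/h)$. Their Kullback divergence is at most $\theta^2$.

Take $\chi\in C_c^\infty$ with $\1_{[-1,1]}\leq\chi\leq1$, and let $\nu=N_0\cdot(1-\chi((\cdot-x_0)/\sqrt h))$. Its mass is $\lambda'=\lambda-O(\sqrt h)$. By the vanishing moments of $\zeta$,
\begin{equation}\label{blur}
\int|(f_1-f_0)\star\nu|\leq Ch^R\int|\nu^{(R)}|\leq Ch^{R/2}.
\end{equation}
For small $c_1$, the three terms of
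$$N_i=\varepsilon f_i+\nu+(N_0-\nu-\varepsilon f_0)$$
are nonnegative. Realize $L$ as the sum of three independent compound Poisson processes with these L\'evy densities, in their joint filtration. Call their jumps \emph{special}, \emph{masking} and \emph{neutral}. The times and types of the jumps have the same law under both hypotheses.

\emph{The rule.} Let $\delta$ and $c_2$ be small constants, and define $t_*$ by $\varepsilon e^{(\mu-\lambda)t_*}=c_2$. Then $\varepsilon t_*\to0$ and $(\lambda-\lambda')t_*\to0$. A \emph{pause} starts at each special jump which does not already fall in a pause. It ends at the next masking jump, after a duration $t_*$, or at $T$, whichever comes first. We observe at the multiples of $\delta$ outside pauses, at the end of each pause, and at $T$.

Pauses start at rate at most $\varepsilon$. Hence
$$\frac1T\,\E\int_0^T(e^{\mu\alpha_t}-1)dt\leq e^{\mu\delta}-1+\varepsilon e^{\mu\delta}\int_0^{t_*}e^{(\mu-\lambda')v}dv\leq e^{\mu\delta}-1+Cc_2.$$
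Fix $\delta$ and $c_2$, independently of $c_1$, so that this is at most $(M-1)/20$. If $\int_0^t(e^{\mu\alpha_v}-1)dv$ reaches $(M-1)T/2$, we observe at once and then every $\delta$ units of time. The resulting rule lies in $\cS(\mu,M)$. The switch depends only on times and types, and has probability at most $1/10$.

\emph{The distance.} Condition on times and types for which there is no switch. Call a special jump \emph{exposed} if its pause is not ended by a masking jump. The data are a function of the following independent variables:
\begin{itemize}
\item the sizes of the neutral jumps and of the masking jumps which end no pause;
\item for each pause ended by a masking jump, the sum of that jump and of the special jumps of the pause;
\item the sizes of the exposed jumps.
\end{itemize}
The first group has the same law under both hypotheses. By \eqref{blur}, a pause of the second group with $j$ special jumps contributes at most $Cjh^{R/2}$ to the total variation. The expected total is $O(Th^{R/2})=o(1)$.

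The expected number of exposed jumps is at most
$$T\varepsilon e^{-\lambda't_*}(1+\varepsilon t_*)+\varepsilon/\lambda'\leq CT\varepsilon^p+o(1),$$
where $\varepsilon/\lambda'$ accounts for a pause ending at $T$, and we used $p-1=\lambda/(\mu-\lambda)$. By the inequalities of Pinsker and Jensen, the third group contributes at most $(CT\varepsilon^p\theta^2)^{1/2}+o(1)$.

The total variation distance is thus at most $1/10+Cc_1^{p/2}+o(1)$, which is below $1/2$ for small $c_1$. \hfill$\Box$

\subsection{Proof of Theorem \ref{adapt}}

Apply Proposition~\ref{fixed} and Markov's inequality with $m=3\log T$. When $p<2$, the term $m(Th^p)^{-1/p}$ is negligible because $Th^p\geq T^{8\gamma}$. So, with probability at least $1-C/T$,
$$|\hat N_h-N(x_0)|\leq Ch^\beta+C_1\ell_Tv_h\qquad\text{for all }h\in H,$$
where $C_1$ does not depend on $\beta$. Let $h_*$ be the largest $h\in H$ with $Ch^\beta\leq C_1\ell_Tv_h$. For small $\gamma$ it exists and has order $(\ell_T^q/T)^{1/(p+q\beta)}$. If $C_0\geq4C_1$, then $h_*$ passes the test defining $\hat h$. Hence $\hat h\geq h_*$ and $|\hat N_{\hat h}-N(x_0)|\leq(C_0+2C_1)\ell_Tv_{h_*}$. After projection, the exceptional event contributes at most $CA^2/T$. \hfill$\Box$

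\subsection{Proof of the upper bound in Theorem \ref{main2}}

\emph{First step: low frequencies.} Let $\delta\leq1$ be a small constant. Among the exponents satisfying N2, fix a sequence which is dense for the uniform norm on $[0,\delta]$. Let $\tilde\Psi$ be its first term with $\int_0^\delta|F(u,\tilde\Psi(u))|^2du<T^{-1/2}$, and let $\tilde\Psi=0$ if there is none. Put $f=\tilde\Psi-\Psi$.

As before, $\xi(u)=F(u,\Psi(u))$ is the terminal value of a martingale. Its bracket is $2T^{-2}|\Re\Psi(u)|\int_0^T|e^{-\alpha_t\Psi(u)}|^2dt\leq C/T$ for $|u|\leq1$. So $\int_0^\delta|\xi|^2<T^{-1/2}$ with probability $1-CT^{-1/2}$, and on this event a suitable term of the sequence exists.

The average $T^{-1}\sum_k\Delta_k|Z_k|$ is at most the average over $t$ of the oscillation of $L$ on $[(t-\Delta)_+,t+\Delta]$. By Chebyshev's inequality, it is at most $C$ with probability $1-C/T$. Since $\sum_k\Delta_k=T$, the function $\tilde D$ of \eqref{secant} then satisfies $|\tilde D-1|\leq C\delta\leq1/2$ on $[0,\delta]$. Thus, with probability $1-CT^{-1/2}$,
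\begin{equation}\label{low}
\int_0^\delta|f(u)|du\leq CT^{-1/4}.
\end{equation}

\emph{Second step: propagation.} This step is a quantitative version of the proof of Beurling's gap theorem \cite[Chapter VII]{Koo}. By \eqref{LK},
$$f(u)=ib'u-u^2\int\!\!\int_0^1(1-t)e^{iuty}dt\,\varrho(dy),$$
where $\varrho$ is a signed measure and $|b'|+\int e^{V(|y|)}|\varrho|(dy)\leq2A$. The function $G(z)=\int_0^\infty f(u)e^{iuz}du$ is holomorphic for $\Im z>0$ and bounded for $\Im z\geq1$.

Let $z=x+i$ with $|x|$ large, and let $k=\lfloor\delta|x|/(8e)\rfloor$. Let $\chi$ be the distribution function of a sum of $k$ independent uniform variables on $[0,\delta/k]$. For $\Im w>0$, the function $\Phi(w)=\int_0^\infty\chi(u)e^{iuw}du$ satisfies
$$|\Phi(w)|\leq\frac1{|w|}\min\Big(1,\Big(\frac{2k}{\delta|w|}\Big)^k\Big).$$
By Cauchy's estimates, $\Phi'$ and $\Phi''$ are bounded on the line $\Im w=1$, and are at most $Ce^{-k}$ on its part $|\Re w|\geq|x|/2$. Since $\chi=1$ on $[\delta,\infty)$, \eqref{low} gives
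$$G(z)=b'\Phi'(z)+\int\!\!\int_0^1(1-t)\Phi''(z+ty)dt\,\varrho(dy)+O(T^{-1/4}).$$
Split the integral at $|y|=|x|/2$. Use $V(|x|/2)\geq V(|x|)/2$ and $V(|x|)\leq\kappa|x|$, and write $V_T=\min(V,\log T)$. We obtain
$$|G(x+i)|\leq C\big(e^{-c|x|}+e^{-V(|x|)/2}+T^{-1/4}\big)\leq Ce^{-cV_T(|x|)}.$$
After enlarging $C$, this holds for every real $x$. The Poisson inequality for the subharmonic function $\log|G|$ on $\Im z\geq1$ now gives
$$\log|G(x+2i)|\leq C-\frac c\pi\int\frac{V_T(|x+t|)}{1+t^2}dt\leq C-c_3J_T.$$
For the last inequality, keep only the $t$ with the sign of $x$, and use the monotonicity of $V_T$.

Also $|G(x+2i)|\leq C/|x|$ by integration by parts, since $f(0)=0$ and $|f'(u)|\leq C(1+|u|)$. By Plancherel's formula,
$$\int_0^\infty|f(u)|^2e^{-4u}du\leq Ce^{-c_3J_T}.$$
Take $1/h=c_3J_T/8$. Since $f(-u)=\overline{f(u)}$, we get $|\mathcal K_h[f]|\leq Ce^{2/h-c_3J_T/2}=Ce^{-c_3J_T/4}$.

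Our estimator is the projection of $\mathcal K_h[\tilde\Psi]$ on $[0,A]$. If $h\leq1$, then by \eqref{bias} its risk is at most $C(J_T^{-2\beta}+T^{-1/2})$. The first term dominates because $J_T\leq C\log\log T$. If $h>1$, then $J_T$ is bounded and the trivial bound $A^2$ suffices. \hfill$\Box$

\subsection{Proof of the lower bound in Theorem \ref{main2}}

Put
$$n_V(x)=\frac{e^{-V(|x|)}}{|x|(1+|x|)^3}.$$

\begin{lem}\label{twin}
Let $V$ be as in Section~\ref{Inf}, with $J=1+\int_1^\infty V(x)x^{-2}dx<\infty$. Let $\Psi_0$ be an exponent whose L\'evy density satisfies $N_0\geq an_V$ for some $a>0$. For every $t\in(0,c]$ there is a real function $d$ with $\int d=0$ and
$$|d|\leq an_V/2,\qquad\|d\|_{\beta,I}+\int|d|\leq Ct,\qquad d(x_0)\geq ctJ^{-\beta},$$
which has the following property. The processes with exponents $\Psi_0$ and $\Psi_1=\Psi_0+d^*$ can be sampled at stopping times with gaps in $\{\Delta/2,\Delta\}$ so that $(\Delta_k,Z_k)_{k\geq1}$ has the same law for both. The constants depend only on $a,\kappa,\beta,\Delta,x_0$ and $K$.
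\end{lem}

\begin{proof}
\emph{A multiplier.} We follow Ingham's construction \cite{Ing}. For the integers $j\geq1$ reached by $V$, let $x_j=\inf\{x:V(x)\geq j\}$, and set
$$\varphi(x)=\prod_j\frac{\sin(ex/x_j)}{ex/x_j},\qquad w=\sum_j\frac e{x_j}\leq e\int_{1/\kappa}^\infty\frac{V(x)}{x^2}dx\leq CJ.$$
Then $\varphi$ is the characteristic function of a law on $[-w,w]$. At the point $x$, at least $\lfloor V(|x|)\rfloor$ factors have modulus at most $1/e$. So $|\varphi(x)|\leq e^{1-V(|x|)}$ and $|\varphi'(x)|\leq we^{2-V(|x|)}$. Fix $h=c/J\leq1$ with $hw\leq1/8$.

\emph{Weights.} For $0<r\leq1$ let $\omega_r(x)=r^{-1}(1+|x|/r)^{-4}e^{-V(|x|)}$. Since $V$ is subadditive,
$$\omega_r\leq n_V,\qquad\omega_r\star\omega_r\leq C\omega_r,\qquad\omega_r(x-ry)\leq e^{(4+\kappa)|y|}\omega_r(x).$$
If $P$ is the law at time $\Delta/2$ of a process with L\'evy density at least $a\omega_r/4$, then
\begin{equation}\label{dom}
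\omega_r\star P\leq CP.
\end{equation}
Indeed, $P$ has a compound Poisson convolution factor $Q$ with L\'evy density $a\omega_r/4$. Its exponential series gives $\omega_r\star Q\leq C\omega_r\leq C'Q$, and convolving with the other factor gives \eqref{dom}.

\emph{The perturbation.} For a constant $u_0\geq4$ chosen below, let
\begin{align*}
\Gamma(x)&=2K_h(x)\varphi(x)\cos(u_0x/h),\\
d(x_0+x)&=th^\beta K(x/(4h))\varphi(x)\cos(u_0x/h).
\end{align*}
The function $d^*$ is supported in $\{u:\ |\,h|u|-u_0|\leq3/8\}$, and $\Gamma^*=1$ on this set. In particular $\int d=0$. We have $d(x_0)=th^\beta K(0)$ with $K(0)>0$, and $|d|\leq Ct\omega_1$. Bernstein's inequality for band-limited functions gives $\|d^{(j)}\|_\infty\leq C_jth^{\beta-j}$, and hence $\|d\|_{\beta,I}\leq Ct$. So $d$ satisfies the stated bounds for small $t$.

Let $P_i$ be the law at time $\Delta/2$ for the exponent $\Psi_i$. Then
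$$P_1-P_0=P_0\star\sum_{j\geq1}\frac{(\Delta/2)^j}{j!}d^{\star j}.$$
By \eqref{dom} with $r=1$, for small $t$,
\begin{equation}\label{close}
|P_1-P_0|\leq Ct\,\omega_1\star P_0\leq P_0/10.
\end{equation}

\emph{Use of the small jumps.} Both L\'evy densities are at least
$$an_V/2\geq a\omega_h/4+a'|x|^{-1}\1_{\{|x|\leq h\}},\qquad a'=ae^{-\kappa}/32.$$
Consider the symmetric pure jump process with L\'evy density $a'|x|^{-1}\1_{\{|x|\leq1\}}$. Its law at time $\Delta/2$ has a density $\varpi$, because its L\'evy measure is infinite and absolutely continuous. It has all exponential moments, because its jumps are bounded \cite[Theorems 27.7 and 25.3]{Sato}. By scaling, $P_i=\varpi_h\star P_i'$, where $\varpi_h=h^{-1}\varpi(\cdot/h)$ and $P_i'$ satisfies \eqref{dom} with $r=h$.

Let $g=K_h\varphi$, so that $|g|+h|g'|\leq C\omega_h$. Shifting the variable of integration by the half-period $v=\pi/u_0$, we find
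\begin{align*}
|\Gamma\star\varpi_h(x)|&\leq2\Big|\int g(x-hy)\varpi(y)e^{-iu_0y}dy\Big|\\
&\leq\int\big|g(x-hy)\varpi(y)-g(x-hy-hv)\varpi(y+v)\big|dy\\
&\leq C\omega_h(x)\int e^{(4+\kappa)|y|}\big(v\varpi(y)+|\varpi(y+v)-\varpi(y)|\big)dy.
\end{align*}
The last integral does not depend on $h$ or $V$. It tends to $0$ as $u_0\to\infty$, by continuity of translations in weighted $\mathbb L^1$. By \eqref{dom} we can therefore fix $u_0$ so that
\begin{equation}\label{smooth}
|\Gamma\star P_i|\leq P_i/10,\qquad i=0,1.
\end{equation}

\emph{The rules.} Define the measure
$$S=\tfrac12P_0+\Gamma\star\big(\tfrac12P_0+P_1\big).$$
By \eqref{close} and \eqref{smooth}, $0.34\,P_0\leq S\leq0.66\,P_0$, so $0\leq S\leq P_i$ for $i=0,1$. Wherever $P_0^*\neq P_1^*$ we have $\Gamma^*=1$, and so $S^*=P_0^*+P_1^*$. Thus $(P_0^*-P_1^*)(P_0^*+P_1^*-S^*)=0$ everywhere, which means that
\begin{equation}\label{same}
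(P_0-S)\star P_0=(P_1-S)\star P_1.
\end{equation}
Under hypothesis $i$, wait $\Delta/2$ after each observation, and let $x$ be the increment since that observation. Observe now with probability $(dS/dP_i)(x)$, and otherwise observe $\Delta/2$ later. The pairs $(\Delta_k,Z_k)$ are independent with common law
$$\delta_{\Delta/2}\otimes S+\delta_\Delta\otimes\big((P_i-S)\star P_i\big).$$
By \eqref{same}, this law does not depend on $i$.
\end{proof}

We now finish the proof of Theorem~\ref{main2}. Apply the lemma with the concave weight $V'=\min(V,3\log T)$, for which $J\leq3J_T$. Take for $\Psi_0$ the exponent of the driftless pure jump process whose L\'evy density $N_0$ equals $an_{V'}$ outside $I$ and $2a/x_0$ on $I$. Let $N_1=N_0+d$.

Use the rules of the lemma until the first observation after $T-\Delta$, and then observe at $T$. Before this last step, the data have the same law under both hypotheses. The last increment adds at most $\Delta\int|d|\leq Ct$ to the total variation distance.

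Now delete from both processes all jumps of a size $x$ with $V(|x|)>3\log T$, keeping the same observation probabilities as functions of the increment. The deleted jumps have intensity at most $CT^{-3}$. So each law of the data changes by at most $CT^{-2}$ in total variation. For large $T$, the densities are unchanged on $I$.

On the remaining set of sizes, $V'=V$. Hence, for small constants $a$ and $t$, both new processes lie in $\cL_0(\beta,V)$. Their data laws are within $1/2$ in total variation, and their values at $x_0$ differ by at least $cJ_T^{-\beta}$. This proves the lower bound for $\cL_0(\beta,V)$, and so for $\cL(\beta,V)$.

If $\int_1^\infty V(x)x^{-2}dx<\infty$, apply the lemma with $V$ itself and delete nothing. This gives the last assertion of the theorem. \hfill$\Box$

\end{document}
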